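# WHEN DOES THE HOMOPHILY PRINCIPLE HOLD FOR NONLINEAR FEATURES? A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Network-supervised nonlinear dimension reduction rests on the homophily principle, under which the expected edge weight decreases with the distance between suitable features of the nodal covariates. We ask which networks admit such features. Consider covariates of dimension $p\ge2$ and a link function of Hölder smoothness $\beta$ that attains its maximum nondegenerately along the diagonal. If $\beta>p$, the link is exactly a decreasing function of a Hilbert space distance between features, whatever its shape away from the diagonal. At $\beta=p$ this can fail. Above the threshold, the Sobolev space of order $\beta/2$ always carries the features, and this order is optimal. For $2<\beta<p$, the best attainable strength of homophily among $n$ sampled nodes has worst-case order $n^{-(1-\beta/p)}$. With $r$ features, the worst-case approximation error is $r^{-\beta/p+o(1)}$ for every $\beta>2$.

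*Key words and phrases:* Homophily, Latent distance model, Nonlinear dimension reduction, Ordinal embedding, Reproducing kernel Hilbert space.

## 1. Introduction

Many methods for networks with nodal covariates start from the observation that similar nodes tend to connect (McPherson et al., 2001). Zhao et al. (2022) used it to select linear projections of the covariates. Wang et al. (in press) extended this idea to features $\boldsymbol f=(f_1,\dots,f_r)$ from a reproducing kernel Hilbert space (RKHS). Their method, Net-NDR, posits no network model. It relies on a negative association between the edge weight and
$$d_{\boldsymbol f}(x,y)=\|\boldsymbol f(x)-\boldsymbol f(y)\|^2 .$$

Once nonlinear features are allowed, it is unclear how much this principle assumes. Let $W(x,y)$ be the expected weight of an edge between nodes with covariates $x$ and $y$. The strongest reading of the principle is that
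$$W(x,y)=h\big(d_{\boldsymbol f}(x,y)\big)\quad\text{for all }x,y, \tag{1.1}$$
for some features $\boldsymbol f$ and some nonincreasing $h$. Clearly $W$ must then be constant and maximal on the diagonal. Is anything else required?

Two classical results bear on this question without settling it. First, any ranking of the pairs of a finite set is realized by Euclidean distances (Lingoes, 1971). The construction perturbs a regular simplex, and it degenerates as the number of nodes grows. Second, for a given invertible $h$, (1.1) amounts to the conditional negative definiteness of $h^{-1}(W)$ (Schoenberg, 1938). This criterion does not say whether a suitable $h$ exists.

This paper makes three contributions. First, for links with a nondegenerate peak on the diagonal, we show that (1.1) is automatic exactly when the smoothness exceeds the covariate dimension. We also determine which Sobolev spaces carry the features. Second, we find the exact worst-case rate at which homophily among $n$ sampled nodes weakens below this threshold. Third, we find the optimal exponent for the error of (1.1) when only $r$ features are kept.

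### 1.1 Related works

**Latent distance models.** Model (1.1) goes back to Hoff et al. (2002), and Arias-Castro et al. (2021) studied it with an unknown monotone $h$. These works take the representation as given. The existence result closest to our question is that of Chuangpishit et al. (2017), which treats one feature and links with finitely many values.

**Expressive power of graph embeddings.** Okuno et al. (2019) showed that shifted inner products of neural features approximate conditionally positive definite similarities. More general links can be represented by indefinite inner products (Hoff, 2008; Rubin-Delanchy, 2020), which are not distances. For geodesic distances, prescribed transforms such as powers and exponentials often fail (Feragen et al., 2015; Venet, 2016). Our representation is exact, uses a true distance, and assumes no definiteness.

**Ordinal embedding.** Bilu and Linial (2005) and Keller and Petrov (2024) studied order-preserving Euclidean embeddings of finite sets. We embed a continuum and quantify what smoothness gains on finite samples.

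**Sources of the techniques.** Our positivity argument freezes coefficients as in the inequality of Gårding (1953). Its comparison kernel is a mixture of locally stationary kernels of the kind used by Fuentes (2002). Oscillations of varying frequency are a classical source of counterexamples on absolutely convergent Fourier series (Zygmund, 2002), and we use them to defeat all monotone transforms at once. The lower bound on the number of features adapts a standard sign-pattern argument and uses a theorem of Alon et al. (1985).

### 1.2 Organization and notations

Section 2 gives the assumptions and the construction. Section 3 states the main results, and Section 4 relates them to existing methods. All proofs are in the Supplementary Materials, which follow the main text.

**Notations.** Throughout, $p\ge2$, $\mathcal X=[0,1]^p$ and $\Omega=(-1,2)^p$. For $\beta>0$ and $m=\lceil\beta\rceil-1$, let $[\cdot]_\beta$ be the $(\beta-m)$-Hölder seminorm of the derivatives of order $m$. The $C^\beta$ norm adds the supremum norms of the derivatives of order at most $m$. For $\alpha>p/2$, $H^\alpha(\mathcal X)$ is the Sobolev space, that is, the RKHS on $\mathcal X$ of the Matérn kernel with spectral density $(1+\|\xi\|^2)^{-\alpha}$. The feature map of an RKHS is denoted by $\phi$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

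## 2. Methodology

### 2.1 Data and assumptions

Consider an undirected network with edge weights $w_{ij}$ and covariates $X_i\in\mathcal X$. Its *link* is $W(x,y)=E(w_{ij}\mid X_i=x,X_j=y)$. Dependence among the edges plays no role below.

**Assumption 1.** *The link is defined and symmetric on $\Omega^2$, and $W(x,x)=w_*$ is constant. The function $\rho=w_*-W$ satisfies $\rho(x,y)\ge c_0\|x-y\|^2$ for some $c_0>0$.*

**Assumption 2.** *$\|\rho\|_{C^\beta(\Omega^2)}\le L$.*

Assumption 1 is a nondegenerate form of the necessary condition noted after (1.1). Let $\mathcal W_\beta$ be the class of links satisfying both assumptions with given $c_0$ and $L$. In lower bounds, $L/c_0$ is assumed to exceed a constant depending on $p$ and $\beta$.

**Example 1.** Wang et al. (in press) motivate nonlinearity by friendships whose sensitivity to an income gap depends on age. One such link is
$$W(x,y)=\tfrac12\exp\{-(x_1-y_1)^2-\lambda(x_1+y_1)\,(x_2-y_2)^2\},$$
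where $\lambda(\cdot)$ is a smooth positive function. It satisfies both assumptions for every $\beta$. So does $\rho\propto t\{(t-1)^2+0.1\}$ with $t=\|x-y\|^2$, under which some very different nodes connect more often than moderately different ones.

### 2.2 Homophilic representations

**Definition 1.** A *homophilic representation* of $W$ consists of a map $\boldsymbol f=(f_1,f_2,\dots):\mathcal X\to\ell_2$ and a nonincreasing function $h:[0,\infty)\to\mathbb R$ satisfying (1.1) on $\mathcal X^2$. It is *carried by* an RKHS $\mathcal H$ if $\boldsymbol f=T\phi$ for a bounded linear map $T:\mathcal H\to\ell_2$.

No continuity is required of $h$ or $\boldsymbol f$. Existence is unaffected by increasing affine transformations of $W$, so it does not depend on the sparsity level of the network. For the same reason, all examples below can be rescaled to take values in $[0,1]$.

### 2.3 Construction of the features

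We look for a decreasing $g$ such that $g(\rho)$ is a positive definite kernel. Its feature map then satisfies $d_{\boldsymbol f}=2g(0)-2g(\rho)$, which can be solved for $W$.

Take a nonzero, smooth, radially nonincreasing function on $\mathbb R^p$ supported in the ball of radius $1/2$. Write its convolution with itself as $\psi(\|x\|^2)$. Then $\psi$ is nonincreasing, vanishes on $[1,\infty)$, and is smooth on $[0,\infty)$, since a smooth even function is a smooth function of the square (Whitney, 1943). The Fourier transform of $\psi(\|\cdot\|^2)$ is nonnegative, and positive at the origin.

Let $t$, $\ell$ and $\epsilon$ be dyadic scales, that is, elements of $\{1,1/2,1/4,\dots\}$. For $\gamma,\kappa>0$, define
$$g_\ell(u)=\sum_{\ell\le t\le\epsilon}(t/\epsilon)^{\gamma}\,t^{-p}\,\psi(u/t^2)-\kappa u. \tag{2.1}$$
Let $g_0$ be the same expression summed over all $t\le\epsilon$.

For small $\epsilon$, the sum only involves nearby pairs, on which $\rho$ is almost a quadratic form. With $\gamma=\beta$, it is positive enough to absorb the term $-\kappa\rho$, which records the ranking of all other pairs. The series $g_0(0)$ converges exactly when $\gamma>p$.

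## 3. Theoretical analyses

### 3.1 Existence of exact representations

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\beta>p$, and let $p/2<\alpha\le\beta/2$. There is a continuous, strictly decreasing $g$ such that $g(\rho)$ is a positive definite kernel on $\mathcal X$ whose RKHS is $H^\alpha(\mathcal X)$, with an equivalent norm. Moreover, $W$ has a homophilic representation carried by $H^\alpha(\mathcal X)$ in which $h$ is strictly decreasing and Lipschitz.*

Thus, among smooth links with a nondegenerate peak, the homophily principle imposes no further restriction. Both conditions on the exponents are optimal, even for small perturbations of Euclidean homophily.

**Theorem 2.** *For every $\eta>0$, there are links satisfying Assumption 1, with $\rho(x,y)=\|x-y\|^2+R(x,y)$ and $R=0$ near the diagonal, of each of the following kinds.*

*(i) $R$ is $p$ times continuously differentiable, $\|R\|_{C^p}\le\eta$, and $W$ has no homophilic representation.*

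*(ii) For a given $\beta>p$, $\|R\|_{C^\beta}\le\eta$, and no homophilic representation of $W$ is carried by $H^\alpha(\mathcal X)$ for any $\alpha>\beta/2$, or by the RKHS of a Gaussian kernel.*

The two theorems give the following characterization, including both endpoints.

**Corollary 1.** *Every link in $\mathcal W_\beta$ has a homophilic representation if and only if $\beta>p$. For $\beta>p$ and $\alpha>p/2$, every link in $\mathcal W_\beta$ has one carried by $H^\alpha(\mathcal X)$ if and only if $\alpha\le\beta/2$.*

**Remark 1.** Suppose that $W(x,y)=W_0(\pi(x),\pi(y))$ for some $\pi:\mathcal X\to[0,1]^q$ with $q\ge2$. Theorem 1 can then be applied to $W_0$. It suffices that $W_0$ satisfy Assumptions 1 and 2 with $\beta>q$, however large $p$ is.

### 3.2 Strength of homophily among $n$ nodes

On finitely many nodes a representation always exists, so the question becomes quantitative.

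**Assumption 3.** *The $X_i$ are i.i.d. with a density on $\mathcal X$ that is bounded above and away from zero.*

Let $\Lambda_n(W)$ be the infimum of the Lipschitz constants of nonincreasing functions $h$ such that
$$W(X_i,X_j)=h(\|z_i-z_j\|^2),\qquad 1\le i<j\le n,$$
for some $z_1,\dots,z_n$ in the unit ball of $\ell_2$. If $h$ has Lipschitz constant $\Lambda$, a gap $\delta$ between two link values appears as a gap of at least $\delta/\Lambda$ between feature distances. Hence $1/\Lambda_n(W)$ measures the best attainable strength of homophily. Perturbing a simplex gives $\Lambda_n(W)=O(n)$.

**Theorem 3.** *Let Assumption 3 hold and $\beta>2$.*

*(i) With probability tending to one,*
$$\sup_{W\in\mathcal W_\beta}\Lambda_n(W)\le\begin{cases}C,&\beta>p,\\ C\log n,&\beta=p,\\ Cn^{1-\beta/p},&\beta<p.\end{cases}$$

*(ii) If $\beta<p$, then for every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$,*
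$$\sup_{W\in\mathcal W_\beta}P\{\Lambda_n(W)\ge c_\eta n^{1-\beta/p}\}\ge1-\eta .$$

The threshold of Corollary 1 is therefore visible in finite networks. Above it, the strength of homophily stays bounded away from zero. Below it, the worst-case strength vanishes at a polynomial rate that is exact up to constants.

### 3.3 The number of projection directions

Dimension reduction keeps finitely many features. Define
$$\Delta_r(W)=\inf_{\boldsymbol f,h}\ \sup_{x,y\in\mathcal X}\big|W(x,y)-h(d_{\boldsymbol f}(x,y))\big|,$$
where $\boldsymbol f:\mathcal X\to\mathbb R^r$ is arbitrary and $h$ is nonincreasing.

**Theorem 4.** *Let $\beta>2$. For every $\eta>0$ and all $r\ge1$,*
$$c\,r^{-\beta/p}\le\sup_{W\in\mathcal W_\beta}\Delta_r(W)\le C_\eta\,r^{-\beta/p+\eta}.$$
*The upper bound still holds if the features must belong to a given RKHS that is dense in $C(\mathcal X)$, such as that of a Gaussian kernel.*

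The exponent $\beta/p$ is also the classical one for approximating a $C^\beta$ kernel by an unrestricted kernel of rank $r$. Requiring a distance and a monotone link therefore costs nothing in the exponent.

**Remark 2.** We do not determine the exact order of $\Lambda_n$ at $\beta=p$, or whether $\eta$ can be removed from Theorem 4. Degenerate peaks are not covered, apart from those in Remark 1.

## 4. Connection with other methods

### 4.1 Relation to Net-NDR

Net-NDR constrains its features to be uncorrelated with unit variance. Among them, it maximizes the covariance between $d_{\boldsymbol f}$ and a decreasing function of the edge weight, by default $1-2w$. The representation in Theorem 1 meets this constraint once the directions are weighted.

**Proposition 1.** *Let Assumptions 1–3 hold with $\beta>p$, and let $(\boldsymbol f,h)$ be given by Theorem 1. There are $e_k\in H^\alpha(\mathcal X)$, with the $e_k(X_1)$ uncorrelated and of unit variance, and summable weights $\lambda_k>0$, such that*
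$$d_{\boldsymbol f}(x,y)=\sum_k\lambda_k\{e_k(x)-e_k(y)\}^2 .$$
*If $\Lambda$ is the Lipschitz constant of $h$, then*
$$\operatorname{cov}\{1-2w_{12},\,d_{\boldsymbol f}(X_1,X_2)\}\ge 2\operatorname{var}\{W(X_1,X_2)\}/\Lambda .$$

This shows that features of the kind Net-NDR presupposes exist. It does not assert that they maximize the Net-NDR objective.

### 4.2 Connection with latent distance and degree-corrected models

Theorem 1 also identifies all continuous links that latent distance models can approximate.

**Proposition 2.** *A continuous symmetric function $W$ on $\mathcal X^2$ is a uniform limit of links with homophilic representations if and only if it is constant and maximal on the diagonal.*

A nonconstant diagonal can be treated as degree heterogeneity. Suppose that $W\in C^\beta(\Omega^2)$ with $\beta>p$ is bounded below by a positive constant, and put $\vartheta(x)=W(x,x)^{1/2}$. If $W(x,y)\le(1-c_0\|x-y\|^2)\vartheta(x)\vartheta(y)$, then Theorem 1 applied to $W/(\vartheta\otimes\vartheta)$ gives
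$$W(x,y)=\vartheta(x)\vartheta(y)\,h\big(d_{\boldsymbol f}(x,y)\big).$$

## Supplementary Materials

### S1. A positivity inequality

In this section $t,\tau,\ell,\epsilon$ are dyadic scales. For a finite real combination $\mu=\sum_ia_i\delta_{x_i}$ and a kernel $J$, write $\hat\mu(\xi)=\sum_ja_je^{-\mathrm i\langle\xi,x_j\rangle}$ and
$$J[\mu]=\sum_{i,j}a_ia_jJ(x_i,x_j),\qquad B_\mu(u)=\int_{\|\xi\|\le1/u}|\hat\mu(\xi)|^2d\xi,$$
$$A_\mu(u)=\sum_{i,j}|a_ia_j|\,(1+\|x_i-x_j\|/u)^{-p-1}.$$

**Lemma S1.** *Let $\gamma>0$, $b\ge1$ and $\ell\le t\le R$. Suppose that $J$ vanishes when $\|x-y\|>R$ and that $\|J(t\cdot,t\cdot)\|_{C^\gamma(\mathbb R^{2p})}\le1$. Then, with $C=C(p,\gamma,b)$,*
$$|J[\mu]|\le CR^p\sum_{\ell\le\tau\le t}(\tau/t)^\gamma B_\mu(b\tau)+C(\ell/t)^\gamma A_\mu(R).$$

*Proof.* Let $\varphi$ be a real Schwartz function on $\mathbb R^{2p}$ whose Fourier transform equals one near the origin and is supported in the ball of radius $1/(2b)$. Let $J_\tau$ be the convolution of $J$ with $\tau^{-2p}\varphi(\cdot/\tau)$. Put $\omega(x,y)=(1+\|x-y\|/R)^{-p-1}$.

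All moments of $\varphi$ of positive order vanish, so Taylor's formula gives $|J-J_\tau|\le C(\tau/t)^\gamma$. If $\|x-y\|\ge2R$, then $J(x,y)=0$, and the decay of $\varphi$ gives $|J_\tau(x,y)|\le C(\tau/\|x-y\|)^{\gamma+p+1}$. Hence
$$|J-J_\tau|\le C(\tau/t)^\gamma\omega\quad(\tau\le t),\qquad |J|\le C\omega .$$
Now write
$$J=J_t+\sum_{\ell\le\tau<t}(J_\tau-J_{2\tau})+(J-J_\ell).$$
The last term contributes at most $C(\ell/t)^\gamma A_\mu(R)$.

The term with index $\tau\le t$ is bounded by $C(\tau/t)^\gamma\omega$. By Schur's test, its operator norm on $L^2(\mathbb R^p)$ is at most $CR^p(\tau/t)^\gamma$. Its Fourier transform is supported in the ball of radius $1/(2b\tau)$. Its quadratic form is therefore unchanged when $\hat\mu$ is multiplied by a smooth even cutoff that takes values in $[0,1]$, equals one near that ball, and vanishes for $\|\xi\|>1/(b\tau)$. This replaces $\mu$ by a function whose squared $L^2$ norm is at most $B_\mu(b\tau)$. ∎

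Fix $\theta\in(0,1]$, $\gamma\ge2+\theta$, $c_1\in(0,1]$ and $L_1>0$. Call a symmetric function $\rho$ on $\mathbb R^{2p}$ *$\epsilon$-regular* if it vanishes on the diagonal and
$$\rho\ge c_1\|x-y\|^2,\qquad\big\|\rho-\|x-y\|^2\big\|_{C^{2+\theta}}\le L_1,\qquad[\rho]_\gamma\le L_1\epsilon^{2+\theta-\gamma}.$$
The constants in the next two lemmas depend only on $p,\theta,\gamma,c_1,L_1$ and $\psi$.

**Lemma S2.** *Let $\rho$ be $\epsilon$-regular, let $t\le\epsilon$, and put $K_t=t^{-p}\psi(\rho/t^2)$. There are a constant $b\ge1$ and a kernel $P_t$ such that:*

*(a) $K_t$ and $P_t$ vanish when $\|x-y\|>t/\sqrt{c_1}$;*

*(b) $\|t^p(K_t-P_t)(t\cdot,t\cdot)\|_{C^\gamma}\le Ct^{\theta/2}$ and $\|t^pP_t(t\cdot,t\cdot)\|_{C^{\gamma+1}}\le C$;*

*(c) $P_t[\mu]\ge cB_\mu(bt)$ for all $\mu$.*

*Proof.* The function $\rho$ is minimal along the diagonal. Its second-order Taylor polynomial at $(z,z)$ is therefore $Q_z(x-y)$ for a quadratic form $Q_z$ on $\mathbb R^p$. We have $c_1\|u\|^2\le Q_z(u)\le C\|u\|^2$, and the coefficients of $Q_z$ are $\theta$-Hölder in $z$.

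Choose a nonnegative $\chi\in C_c^\infty(\mathbb R^p)$ with $\int\chi^2=1$. Put $\chi_t(x)=t^{-p/4}\chi(x/\sqrt t)$ and
$$P_t(x,y)=t^{-p}\int\chi_t(x-z)\chi_t(y-z)\,\psi\{Q_z(x-y)/t^2\}\,dz .$$
Part (a) follows from the support of $\psi$.

For (b), fix $z$ and let $(u,v)$ range over a ball of fixed radius about the origin. The function
$$t^{-2}\rho(z+tu,z+tv)-Q_z(u-v)$$
is $O(t^\theta)$ in supremum norm by Taylor's formula. Its seminorm $[\cdot]_\gamma$ is at most $t^{\gamma-2}[\rho]_\gamma\le L_1t^\theta$. By interpolation, its $C^\gamma$ norm is $O(t^\theta)$. As $\psi$ is smooth, $t^pK_t(z+tu,z+tv)$ is within $O(t^\theta)$ of $\psi\{Q_z(u-v)\}$ in $C^\gamma$.

A change of variables gives
$$t^pP_t(z+tu,z+tv)=\int\chi(z'+\sqrt t\,u)\chi(z'+\sqrt t\,v)\,\psi\{Q_{z-\sqrt tz'}(u-v)\}\,dz'.$$
This is within $O(t^{\theta/2})$ of $\psi\{Q_z(u-v)\}$ in $C^{\gamma+1}$. These bounds are uniform in $z$, so together with (a) they prove (b).

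For (c), the Fourier transform of $\psi(Q_z(\cdot))$ is nonnegative. It is at least $c$ on a ball $\|\xi\|\le c_2$, with $c_2\le1$ independent of $z$. Fourier inversion, followed by Plancherel's identity in $z$, gives
$$P_t[\mu]\ge c\int_{\|\xi\|\le c_2/t}\int\Big|\sum_ja_j\chi_t(x_j-z)e^{-\mathrm i\langle\xi,x_j\rangle}\Big|^2dz\,d\xi
=c'\int_{\|\xi\|\le c_2/t}\int|\hat\chi_t(\xi-\xi')|^2|\hat\mu(\xi')|^2d\xi'\,d\xi .$$
When $\|\xi'\|\le c_2/(2t)$, the integral of $|\hat\chi_t(\xi-\xi')|^2$ over $\|\xi\|\le c_2/t$ is at least $\int_{\|\xi\|\le c_2/2}|\hat\chi|^2>0$. Take $b=2/c_2$. ∎

From now on, fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\mathcal X$.

**Lemma S3.** *There are a dyadic $\epsilon_0$ and $\kappa\in(0,1)$ with the following property. If $\rho$ is $\epsilon$-regular, $\ell\le\epsilon\le\epsilon_0$, and $\mu$ is supported in $\mathcal X$, then the function (2.1) satisfies*
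$$g_\ell(\rho)[\mu]\ge cS_\ell(\mu)-C(\ell/\epsilon)^\gamma\sum_{\ell\le t\le1}t^{\theta/2-p}A_\mu(t), \tag{S.1}$$
*where $S_\ell(\mu)=\sum_{\ell\le t\le\epsilon}(t/\epsilon)^\gamma B_\mu(bt)$. If $\gamma>p$, then also*
$$g_0(\rho)[\mu]\asymp\int(1+\epsilon^2\|\xi\|^2)^{-\gamma/2}|\hat\mu(\xi)|^2d\xi. \tag{S.2}$$

*Proof.* By Lemma S2(c),
$$\sum_{\ell\le t\le\epsilon}(t/\epsilon)^\gamma P_t[\mu]\ge cS_\ell(\mu).$$
Apply Lemma S1 to $K_t-P_t$ with $R=t/\sqrt{c_1}$, using Lemma S2(b), and sum over $t$. This gives
$$\sum_{\ell\le t\le\epsilon}(t/\epsilon)^\gamma\big|(K_t-P_t)[\mu]\big|\le C\epsilon^{\theta/2}S_\ell(\mu)+C(\ell/\epsilon)^\gamma\sum_{\ell\le t\le\epsilon}t^{\theta/2-p}A_\mu(t).$$

Next let $J=(\zeta\otimes\zeta)\rho$, so that $J[\mu]=\rho[\mu]$. The function $\rho$ is bounded on bounded sets, and $\epsilon^\gamma[\rho]_\gamma\le L_1$. Interpolation therefore gives $\|J(\epsilon\cdot,\epsilon\cdot)\|_{C^\gamma}\le C$. Lemma S1 with $t=\epsilon$ and $R=3\sqrt p$ yields
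$$|\rho[\mu]|\le CS_\ell(\mu)+C(\ell/\epsilon)^\gamma A_\mu(1).$$
The last three displays prove (S.1) once $\epsilon_0$ and $\kappa$ are small.

Now let $\gamma>p$ and $\ell\to0$. Then $g_\ell\to g_0$ uniformly, and all terms involving $A_\mu$ tend to zero. Thus $g_0(\rho)[\mu]\ge cS_0(\mu)$, where $S_0=\lim_{\ell\to0}S_\ell$.

For the reverse inequality, it remains to bound $P_t[\mu]$. Lemma S1 with exponent $\gamma+1$ and $\ell\to0$ gives
$$P_t[\mu]\le C\sum_{\tau\le t}(\tau/t)^{\gamma+1}B_\mu(b\tau),$$
and hence $\sum_{t\le\epsilon}(t/\epsilon)^\gamma P_t[\mu]\le CS_0(\mu)$. Finally, summing a geometric series for each $\xi$ shows that $S_0(\mu)$ is comparable to the right side of (S.2). ∎

To apply these lemmas to $W\in\mathcal W_\beta$ with $\beta>2$, replace $\rho$ by
$$(\zeta\otimes\zeta)\rho+(1-\zeta\otimes\zeta)\|x-y\|^2. \tag{S.3}$$
This changes nothing on $\mathcal X^2$. The new function is $\epsilon$-regular for every $\epsilon$, with $\gamma=\beta$, $\theta=\min(1,\beta-2)$, and constants uniform over $\mathcal W_\beta$.

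### S2. Proof of Theorem 1

Since $C^\beta\subset C^{2\alpha}$ and $2\alpha>p\ge2$, we may assume that $\beta=2\alpha$. Use (S.3), and take $g=g_0$ with $\gamma=\beta$ and $\epsilon=\epsilon_0$.

By (S.2), the kernel $g(\rho)$ and the Matérn kernel of $H^\alpha(\mathcal X)$ dominate constant multiples of each other as quadratic forms. Two such kernels have the same RKHS, with equivalent norms (Aronszajn, 1950).

Let $\boldsymbol f(x)$ be the coordinates of $g(\rho(\cdot,x))$ in an orthonormal basis of the RKHS of $g(\rho)$. By (S.2),
$$\Big\|\sum_ia_i\boldsymbol f(x_i)\Big\|\le C\Big\|\sum_ia_i\phi(x_i)\Big\|_{H^\alpha}.$$
So $\phi(x)\mapsto\boldsymbol f(x)$ extends to a bounded linear map.

We have $d_{\boldsymbol f}=G(\rho)$, where $G=2g(0)-2g$. The function $G$ is continuous, $G(0)=0$, and $G(u')-G(u)\ge2\kappa(u'-u)$ for $u'>u$. Hence $h=w_*-G^{-1}$ is strictly decreasing, has Lipschitz constant at most $1/(2\kappa)$, and satisfies (1.1). ∎

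### S3. Proof of Theorem 2

**Step 1: the links.** Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Put $x_*=(1/8,\dots,1/8)$ and $y_*=x_*+\mathbf e_1/2$. The balls of radius $1/10$ about $x_*$ and $y_*$, and their translates by $\mathbf e_2/2$, are four disjoint subsets of $\mathcal X$.

In this section, let $\chi$ be a smooth odd function with $|\chi|\le1$, supported in $\{1/32\le\|x\|\le1/10\}$ and equal to one near $\mathbf e_2/16$. Put
$$\omega_M(x)=\chi(x)\cos(M\|x\|^2/2).$$
This function is odd, so its integral is zero.

Let $U$ be a small cube centered at $x_*$, whose size is fixed in Step 3. Choose dyadic subcubes $U_k$ of $U$ with disjoint interiors, centers $x^{(k)}$, and nonincreasing sides $r_k$ satisfying $r_k^p\asymp k^{-3/2}$. They can be chosen one after another, because their total volume can be made smaller than that of $U$. Define
$$u_k(x)=\omega_{2^kr_k}\big((x-x^{(k)})/r_k\big),\qquad v_k(y)=\omega_{2^k}(y-y_*),$$
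$$R=\sum_{k\ge k_0}a_k\,(u_k\otimes v_k+v_k\otimes u_k).$$
Take $a_k=k^{-1/4}2^{-kp}$ for (i) and $a_k=k^{-2}2^{-k\beta}$ for (ii).

For large $k$ we have $2^kr_k\ge1$, and the derivatives of order $j$ of $u_k$ and $v_k$ are $O(2^{kj})$. In case (i), the summands have disjoint supports and their derivatives of order at most $p$ are $O(k^{-1/4})$. The series therefore converges uniformly together with these derivatives. In case (ii), it converges absolutely in $C^\beta$. In both cases the norm of $R$ tends to zero as $k_0\to\infty$.

Also, $R=0$ when $\|x-y\|<3/10$. So for large $k_0$, Assumption 1 holds and $\nabla\rho\ne0$ off the diagonal. In particular, every level set of $\rho$ has Lebesgue measure zero.

**Step 2: consequences of a representation.** Suppose that $(\boldsymbol f,h)$ is a homophilic representation, and write $D=d_{\boldsymbol f}$. Then
$$\rho(x,y)<\rho(x',y')\quad\Longrightarrow\quad D(x,y)<D(x',y'). \tag{S.4}$$
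Since $\ell_2$ is separable and $\mathcal X$ is uncountable, there are pairs $x'\ne y'$ with arbitrarily small $D(x',y')$. Each has $\rho(x',y')>0$. By (S.4), $\boldsymbol f$ is therefore continuous, and hence bounded.

Put $G(t)=\sup\{D(x,y):\rho(x,y)\le t\}$ for $t\ge0$. This function is bounded and nondecreasing. By (S.4) and the intermediate value theorem, it is strictly increasing on $[0,\max_{\mathcal X^2}\rho]$. On $\{\rho=t\}$ with $t>0$, we have $G(t-)\le D\le G(t)$. As $G$ has at most countably many jumps, $D=G(\rho)$ almost everywhere.

For a function $u$ with integral zero, let $Z(u)=\int u\boldsymbol f$. For two such functions,
$$\iint u(x)v(y)D(x,y)\,dx\,dy=-2\langle Z(u),Z(v)\rangle. \tag{S.5}$$
Let $u_k'$ and $v_k'$ be the translates of $u_k$ and $v_k$ by $\mathbf e_2/2$. The perturbation $R$ vanishes on the product of the two translated balls, and on the product of each of the four balls with itself. Thus (S.5) gives $\|Z(u_k')\|=\|Z(u_k)\|$ and $\|Z(v_k')\|=\|Z(v_k)\|$. It also shows that
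$$I_k:=\iint u_k(x)v_k(y)\Big[G\big\{\|x-y\|^2+a_ku_k(x)v_k(y)\big\}-G\big(\|x-y\|^2\big)\Big]dx\,dy$$
equals $2\langle Z(u_k'),Z(v_k')\rangle-2\langle Z(u_k),Z(v_k)\rangle$. Consequently,
$$I_k\le4\|Z(u_k)\|\,\|Z(v_k)\|. \tag{S.6}$$

**Step 3: a lower bound for $I_k$.** The integrand of $I_k$ is nonnegative because $G$ is nondecreasing. Consider the map
$$y\mapsto(t,t',y_3,\dots,y_p),\qquad t=\|y-x\|^2,\quad t'=\|y-y_*\|^2 .$$
Its derivative is invertible at $x=x_*$, $y=y_*+\mathbf e_2/16$. By the inverse function theorem, if $U$ is small, there is a fixed box $[t_1,t_2]\times T'\times T''$ on which this map has an inverse for every $x\in U$. We may arrange that the Jacobian of the inverse is bounded away from zero, that $\chi(y-y_*)=1$ on its image, and that $0<t_1<t_2<1$.

In these coordinates $v_k=\cos(2^{k-1}t')$. For large $k$, this is at least $1/2$ on at least a quarter of $T'$. Likewise, since $2^kr_k\to\infty$, the set $\{u_k\ge1/2\}$ has measure at least $cr_k^p$. Restricting the integral to these sets gives, for large $k$,
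$$I_k\ge cr_k^p\int_{t_1}^{t_2}\{G(t+a_k/4)-G(t)\}\,dt\ge cr_k^p\,\frac{a_k}{4}\{G(t_2)-G(t_1+a_k/4)\}\ge c'r_k^pa_k. \tag{S.7}$$
The last step uses the strict monotonicity of $G$.

**Step 4: proof of (i).** Let $u$ be $u_k$, with $r=r_k$, or $v_k$, with $r=1$. Form $\tilde u$ by replacing the cosine in $u$ by the complex exponential, and let $A(z)=\int\tilde u(x+z)\overline{\tilde u(x)}\,dx$. Then $\int A=|\int\tilde u|^2=0$, and integration by parts gives
$$|A(z)|=r^p\Big|\int\chi(x+z/r)\chi(x)\,e^{\mathrm i2^k\langle x,z\rangle}dx\Big|\le Cr^p(1+2^k\|z\|)^{-p-1}.$$
Apply (S.5) to the real and imaginary parts of $\tilde u$. Since $\int A=0$, a constant may be subtracted from $G$, and we obtain
$$\|Z(u)\|^2\le-\frac12\int\{G(\|z\|^2)-G(4^{-k})\}A(z)\,dz\le Cr^p2^{-kp}\mathcal E_k,$$
where
$$\mathcal E_k=\int\big|G(4^{-k}\|z\|^2)-G(4^{-k})\big|\,(1+\|z\|)^{-p-1}dz .$$
By monotonicity and telescoping,
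$$\sum_k\big|G(4^{-k}\|z\|^2)-G(4^{-k})\big|\le\big(1+\big|\log_2\|z\|\big|\big)\sup G .$$
Hence $\sum_k\mathcal E_k<\infty$. But (S.6) and (S.7) give, for all large $k$,
$$\mathcal E_k\ge c\,r_k^{p/2}\,2^{kp}a_k\ge c'k^{-3/4}k^{-1/4}=c'/k .$$
This is a contradiction.

**Step 5: proof of (ii).** Let $u$ and $r$ be as in Step 4, and put $M=2^kr$. The phase $\|x\|^2/2$ has no critical point on the support of $\chi$. Integrating by parts $m$ times gives $|\int uf|\le CM^{-m}\|f\|_{H^m(\mathbb R^p)}$ for each integer $m\ge0$. By interpolation, the same bound holds for real orders.

If the representation is carried by $H^\alpha(\mathcal X)$, then
$$\|Z(u)\|\le\|T\|\sup_{\|f\|_{H^\alpha}\le1}\Big|\int uf\Big|\le CM^{-\alpha}.$$
Now (S.6) and (S.7) give $k^{-7/2}2^{-k\beta}\le Cr_k^{-\alpha}2^{-2k\alpha}$ for all large $k$. Since $r_k^{-\alpha}$ grows polynomially, this forces $2\alpha\le\beta$. A Gaussian RKHS embeds continuously in every $H^\alpha(\mathcal X)$, so the same bound excludes it. ∎

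### S4. Proof of Theorem 3

**Part (i).** If $\beta>p$, use Section S2 with $\alpha=\beta/2$ and divide the features by $g_0(0)^{1/2}$. This gives $\Lambda_n(W)\le g_0(0)/(2\kappa)$, uniformly in $W$ and $n$.

Let $2<\beta\le p$. Use (S.3), with $\gamma=\beta$, $\epsilon=\epsilon_0$ and $\ell\asymp n^{-1/p}$. There are $O(n)$ dyadic cubes in $\mathcal X$ of side at least $\ell$. By Bernstein's inequality, with probability tending to one, each such cube of side $t$ contains at most $C(nt^p+\log n)$ sample points. On this event, every $\mu=\sum_ia_i\delta_{X_i}$ satisfies
$$A_\mu(t)\le C(nt^p+\log n)\sum_ia_i^2\qquad(\ell\le t\le1).$$
The subtracted term in (S.1) is then at most
$$C\ell^\beta\big(n+\ell^{\theta/2-p}\log n\big)\sum_ia_i^2\le\lambda\sum_ia_i^2,\qquad\lambda=C'n^{1-\beta/p}.$$
So the matrix $\Gamma=\big(g_\ell(\rho(X_i,X_j))\big)_{i,j}+\lambda I_n$ is positive semidefinite for every $W\in\mathcal W_\beta$. Its diagonal entries equal $\Gamma_*=g_\ell(0)+\lambda$. This is $O(n^{1-\beta/p})$ if $\beta<p$, and $O(\log n)$ if $\beta=p$.

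Choose unit vectors $z_i$ with Gram matrix $\Gamma/\Gamma_*$, and put $G_\ell=2g_\ell(0)-2g_\ell$. For $i\ne j$,
$$\Gamma_*\|z_i-z_j\|^2=2\lambda+G_\ell(\rho(X_i,X_j)).$$
Thus $h(d)=w_*-G_\ell^{-1}\{(\Gamma_*d-2\lambda)_+\}$ gives a representation, with Lipschitz constant at most $\Gamma_*/(2\kappa)$.

**Part (ii).** Let $\Theta$ be smooth and nondecreasing, with $\Theta(u)=u$ for $u\le1/16$ and $\Theta(u)=1$ for $u\ge1/4$. Put $\rho_0(x,y)=\Theta(\|x-y\|^2)$. With $\delta=1/(4\sqrt p)$, let $U=[0,\delta]^p$ and $V=[1-\delta,1]^p$. Then $\rho_0=\|x-y\|^2$ on $U^2\cup V^2$, and $\rho_0=1$ on $U\times V$.

Split each of $U$ and $V$ into $N^p$ equal cells, where $N=\lceil n^{1/p}\rceil$. Fix a smooth function $q$ with $|q|\le1$, compactly supported in the open unit cube, that equals $1$ on one subcube and $-1$ on another. Let $q_I$ be its rescaled copy on the cell $I$. Draw independent uniform signs $\sigma_I$, independently of the sample, and set
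$$u=\sum_{I\subset U}\sigma_Iq_I,\qquad v=\sum_{I\subset V}\sigma_Iq_I,\qquad\rho=\rho_0+a(u\otimes v+v\otimes u),\qquad a=N^{-\beta}/2 .$$
Then $\rho\ge\rho_0/2$ and $\|\rho\|_{C^\beta}\le C$. A fixed multiple of $\rho$ therefore defines a link in $\mathcal W_\beta$. We ignore this multiple, which only changes constants.

Call a cell occupied if both of its distinguished subcubes contain a sample point. Each cell is occupied with probability at least $c$. By the Efron–Stein inequality, the numbers of occupied cells in $U$ and in $V$ have variance $O(n)$. So, with probability tending to one, both are at least $m=\lceil c'n\rceil$.

Using the sample alone, select $m$ occupied cells in each of $U$ and $V$, and one sample point in each of their distinguished subcubes. Let $\mathcal I$ and $\mathcal J$ index the selected points in $U$ and $V$. The signs $\varepsilon_i=(u+v)(X_i)\in\{-1,1\}$ sum to zero over each of $\mathcal I$ and $\mathcal J$.

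Consider any representation on the sample with Lipschitz constant $\Lambda$. Put $D_{ij}=\|z_i-z_j\|^2\le4$, $Z_U=\sum_{i\in\mathcal I}\varepsilon_iz_i$ and $Z_V=\sum_{j\in\mathcal J}\varepsilon_jz_j$. On $\mathcal I\times\mathcal J$ we have $\rho=1+a\varepsilon_i\varepsilon_j$, and each sign occurs $2m^2$ times. Every $D_{ij}$ with positive sign exceeds every $D_{ij}$ with negative sign by at least $2a/\Lambda$. Hence
$$4m^2a/\Lambda\le\sum_{\mathcal I\times\mathcal J}\varepsilon_i\varepsilon_jD_{ij}=-2\langle Z_U,Z_V\rangle\le2\|Z_U\|\|Z_V\|. \tag{S.8}$$

Order the $M=\binom{2m}2$ pairs in $\mathcal I$ by increasing $\|X_i-X_j\|$. Almost surely there are no ties. Let $S_k$ be the sum of $\varepsilon_i\varepsilon_j$ over the first $k$ pairs. In every representation $D_{ij}$ increases along this order, so summation by parts gives
$$\|Z_U\|^2=-\sum_{i<j\text{ in }\mathcal I}\varepsilon_i\varepsilon_jD_{ij}\le8\max_k|S_k| .$$

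Condition on the sample. The pairs lying within a single cell contribute at most $m$ to $|S_k|$. Every other term is $\pm\sigma_I\sigma_{I'}$, and each such product occurs four times. The sum of these other terms over a block of length $2^j$ therefore has second moment at most $4\cdot2^j$. Bonami's inequality states that $EY^4\le81(EY^2)^2$ for a quadratic polynomial $Y$ in independent uniform signs (O'Donnell, 2014). So the fourth moment of the block sum is at most $C4^j$.

Every initial segment is a disjoint union of dyadic blocks of distinct lengths, and there are at most $M/2^j$ blocks of length $2^j$. Hence
$$E\max_k|S_k|\le m+C\sum_{2^j\le M}(M/2^j)^{1/4}2^{j/2}\le Cm .$$
The same argument applies to $\mathcal J$. By Markov's inequality, with conditional probability at least $1-\eta/2$, every representation has $\|Z_U\|^2\le C_\eta m$ and $\|Z_V\|^2\le C_\eta m$.

Now (S.8) gives $\Lambda_n\ge c_\eta ma\ge c_\eta'n^{1-\beta/p}$ with probability at least $1-\eta$ for large $n$. By Fubini's theorem, some fixed choice of the signs has the same property. ∎

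### S5. Proof of Theorem 4

**Upper bound.** Extend $\rho$ by (S.3). Let $\theta=\min(1,\beta-2)$, fix a large integer $m$, and put $\gamma=2m+p+1$.

Take $k\in C_c^\infty(\mathbb R^p)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $\tilde\rho$ be the convolution of $\rho$ with $\epsilon^{-2p}k(\cdot/\epsilon)\otimes k(\cdot/\epsilon)$, and put
$$\rho_\epsilon(x,y)=\tilde\rho(x,y)-\{\tilde\rho(x,x)+\tilde\rho(y,y)\}/2 .$$
The convolution preserves $\|x-y\|^2$, and the usual mollifier estimates give
$$|\rho_\epsilon-\rho|\le C\epsilon^\beta,\qquad\big\|\rho_\epsilon-\|x-y\|^2\big\|_{C^{2+\theta}}\le C,\qquad[\rho_\epsilon]_\gamma\le C\epsilon^{2+\theta-\gamma}.$$
They also show that the second derivatives of $\rho_\epsilon-\rho$ are $O(\epsilon^\theta)$. This difference is symmetric and vanishes on the diagonal, so its gradient vanishes there too. Thus $|\rho_\epsilon-\rho|\le C\epsilon^\theta\|x-y\|^2$. It follows that $\rho_\epsilon$ is $\epsilon$-regular for small $\epsilon$, with constants independent of $\epsilon$.

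Let $F$ be a feature map of the continuous kernel $g_0(\rho_\epsilon)$, which is positive definite by (S.2). As in Section S2, $w_*-\rho_\epsilon=h(d_F)$ for a decreasing $h$ with Lipschitz constant at most $1/(2\kappa)$.

Split $\mathcal X$ into $N^p$ equal cells and place a regular grid of $m^p$ points in each. Let $\mathcal V$ be the span of the values of $F$ at all grid points, so that $\dim\mathcal V\le(mN)^p$. For $x\in\mathcal X$, let $\lambda_j(x)$ be the tensor Lagrange weights of the grid points $x_j$ in its cell. The measure $\mu=\delta_x-\sum_j\lambda_j(x)\delta_{x_j}$ has bounded total variation and annihilates polynomials of degree less than $m$. Hence $|\hat\mu(\xi)|\le C(\|\xi\|/N)^m$, and (S.2) gives
$$\operatorname{dist}(F(x),\mathcal V)^2\le CN^{-2m}\epsilon^{-2m-p}.$$

Let $\boldsymbol f$ be the orthogonal projection of $F$ onto $\mathcal V$. By Pythagoras' theorem, $0\le d_F-d_{\boldsymbol f}\le CN^{-2m}\epsilon^{-2m-p}$. Therefore
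$$|W-h(d_{\boldsymbol f})|\le C\big(\epsilon^\beta+N^{-2m}\epsilon^{-2m-p}\big).$$
For large $r$, choose $N=\lfloor r^{1/p}/m\rfloor$ and $\epsilon\asymp N^{-2m/(2m+p+\beta)}$. The error is then at most $Cr^{-(\beta/p)\cdot2m/(2m+p+\beta)}$. Taking $m$ large proves the bound, and small $r$ are covered by $\Delta_r(W)\le L$.

Finally, the features are continuous and $h$ is Lipschitz. The features may therefore be replaced by sufficiently close uniform approximations from any dense RKHS.

**Lower bound.** Alon et al. (1985) proved that there is $c>0$ with the following property. For every $M$, there is an $M\times M$ matrix with entries $\pm1$ such that all real matrices with these signs have rank at least $cM$.

Choose $N\asymp r^{1/p}$ with $cN^p>r+2$, and let $(\sigma_{II'})$ be such a matrix for $M=N^p$. With $\rho_0$, $U$, $V$, $q_I$ and $a=N^{-\beta}/2$ as in Section S4, put
$$\rho=\rho_0+a\sum_{I\subset U,\ I'\subset V}\sigma_{II'}\,(q_I\otimes q_{I'}+q_{I'}\otimes q_I).$$
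Up to a fixed multiple, this defines a link in $\mathcal W_\beta$. Pick points $x_I$ with $q_I(x_I)=1$, so that $\rho(x_I,x_{I'})=1+a\sigma_{II'}$.

Suppose that some $\boldsymbol f:\mathcal X\to\mathbb R^r$ and nonincreasing $h$ achieve an error less than $a$. Then each distance $d_{\boldsymbol f}(x_I,x_{I'})$ with $\sigma_{II'}=1$ exceeds each one with $\sigma_{II'}=-1$. So, for some $d_0$, the matrix with entries
$$\{\|\boldsymbol f(x_I)\|^2-d_0\}+\|\boldsymbol f(x_{I'})\|^2-2\langle\boldsymbol f(x_I),\boldsymbol f(x_{I'})\rangle$$
has signs $\sigma_{II'}$. Its rank is at most $r+2$, a contradiction. Hence $\Delta_r(W)\ge a\ge c'r^{-\beta/p}$. ∎

### S6. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Since $\boldsymbol f$ is bounded, the covariance operator of $\boldsymbol f(X_1)$ has finite trace. Take an orthonormal eigenbasis $v_k$ with eigenvalues $\lambda_k$. Each function $\langle v_k,\boldsymbol f\rangle=T^*v_k$ lies in $H^\alpha(\mathcal X)$. If $\lambda_k=0$, this function is constant by continuity and Assumption 3, and we discard it. Otherwise put $e_k=\lambda_k^{-1/2}\langle v_k,\boldsymbol f\rangle$. Parseval's identity gives the expansion.

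Let $D=d_{\boldsymbol f}(X_1,X_2)$, and let $D'$ be an independent copy. Then
$$\operatorname{cov}(1-2w_{12},D)=E[\{h(D')-h(D)\}(D-D')]\ge\frac{E\{h(D)-h(D')\}^2}{\Lambda}=\frac{2\operatorname{var}\{h(D)\}}{\Lambda}.$$
Since $h(D)=W(X_1,X_2)$, the claim follows. ∎

*Proof of Proposition 2.* The diagonal condition follows from (1.1) and is preserved by uniform limits.

Conversely, extend $\rho=w_*-W\ge0$ to $\mathbb R^{2p}$ by projecting each argument onto $\mathcal X$. For $\eta>0$, the function $(\rho-\eta)_+$ vanishes in a uniform neighborhood of the diagonal. Convolve it with a sufficiently narrow, symmetric, nonnegative mollifier, and add $\eta\|x-y\|^2$. The resulting link is smooth, satisfies Assumption 1, and is within $C\eta$ of $W$ on $\mathcal X^2$. Theorem 1 applies to it. ∎

## References

Alon, N., P. Frankl, and V. Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. In *26th Annual Symposium on Foundations of Computer Science*, pp. 277–280.

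Arias-Castro, E., A. Channarond, B. Pelletier, and N. Verzelen (2021). On the estimation of latent distances using graph distances. *Electronic Journal of Statistics* 15, 722–747.

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society* 68, 337–404.

Bilu, Y. and N. Linial (2005). Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B* 95, 283–299.

Chuangpishit, H., M. Ghandehari, and J. Janssen (2017). Uniform linear embeddings of graphons. *European Journal of Combinatorics* 61, 47–68.

Feragen, A., F. Lauze, and S. Hauberg (2015). Geodesic exponential kernels: When curvature and linearity conflict. In *IEEE Conference on Computer Vision and Pattern Recognition*.

Fuentes, M. (2002). Spectral methods for nonstationary spatial processes. *Biometrika* 89, 197–210.

Gårding, L. (1953). Dirichlet's problem for linear elliptic partial differential equations. *Mathematica Scandinavica* 1, 55–72.

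Hoff, P. D. (2008). Modeling homophily and stochastic equivalence in symmetric relational data. In *Advances in Neural Information Processing Systems* 20.

Hoff, P. D., A. E. Raftery, and M. S. Handcock (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association* 97, 1090–1098.

Keller, K. and E. Petrov (2024). Ordinal spaces. arXiv:2412.17391.

Lingoes, J. C. (1971). Some boundary conditions for a monotone analysis of symmetric matrices. *Psychometrika* 36, 195–203.

McPherson, M., L. Smith-Lovin, and J. M. Cook (2001). Birds of a feather: Homophily in social networks. *Annual Review of Sociology* 27, 415–444.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Okuno, A., G. Kim, and H. Shimodaira (2019). Graph embedding with shifted inner product similarity and its improved approximation capability. In *International Conference on Artificial Intelligence and Statistics*. arXiv:1810.03463.

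Rubin-Delanchy, P. (2020). Manifold structure in graph embeddings. In *Advances in Neural Information Processing Systems* 33.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society* 44, 522–536.

Venet, N. (2016). On the existence of fractional Brownian fields indexed by manifolds with closed geodesics. arXiv:1612.05984.

Wang, Z., S. Zheng, and J. Zhao (in press). Nonlinear analysis of nodal covariates in networks: Dimension reduction and clustering. *Statistica Sinica*. doi:10.5705/ss.202025.0362.

Whitney, H. (1943). Differentiable even functions. *Duke Mathematical Journal* 10, 159–160.

Zhao, J., X. Liu, H. Wang, and C. Leng (2022). Dimension reduction for covariates in network data. *Biometrika* 109, 85–102.

Zygmund, A. (2002). *Trigonometric Series* (3rd ed.). Cambridge University Press.
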